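# Approximate controllability for Navier–Stokes equations in infinite 3D cylinders under Dirichlet and Lions boundary conditions by an explicit saturating set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3D Navier–Stokes system with prescribed flux is considered in an infinite cylinder. The cross-section is either a smooth bounded domain, with no-slip walls, or a rectangle, with Lions boundary conditions. The data are uniformly locally in $L^{12}$ and need not be periodic, decaying or small. We give an explicit saturating set of at most 74 fields (29 Stokes eigenfunctions in the Lions case), independent of the viscosity and the flux. It uses two incommensurate axial wavenumbers, so its elements do not decay along the axis. Controls in its span keep the solution regular and bring it, in any prescribed time, arbitrarily close to any target with the same flux on any bounded part of the cylinder. Targets that are quasi-periodic with these wavenumbers are approached uniformly along the whole cylinder. One control serves all data in a given ball.

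## 1. Introduction

Let $\Omega=\omega\times\mathbb R$ be an infinite cylinder, with points $x=(x',x_3)$. We study the controlled Navier–Stokes system in $(0,T)\times\Omega$,
$$
\partial_t u+\langle u\cdot\nabla\rangle u-\nu\Delta u+\nabla p+h=\eta,\qquad \operatorname{div}u=0,\qquad \int_\omega u_3\,dx'=\Phi,\qquad u(0)=u_0, \tag{1.1}
$$
in the following two cases.

- **(D)** $\omega\subset\mathbb R^2$ is a bounded connected open set with $C^\infty$ boundary, and $u=0$ on $\partial\Omega$.
- **(L)** $\omega=(0,L_1)\times(0,L_2)$, and $u\cdot\mathbf n=0$, $\operatorname{curl}u\times\mathbf n=0$ on $\partial\Omega$.

Here $\nu>0$ is the viscosity, $h$ is an external force and $\eta$ is the control. The flux $\Phi$ is a given constant. Prescribing it replaces a condition on the pressure at infinity.

Let $U$ be the laminar flow with flux $\Phi$. In case (L) it is a constant multiple of $e_3$. In case (D) it is a multiple of $\rho e_3$, where $-\Delta\rho=1$ in $\omega$ and $\rho=0$ on $\partial\omega$. Put $a\odot b:=a\otimes b+b\otimes a$. Then $v=u-U$ has zero flux and solves
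$$
\partial_tv-\nu\Delta v+\operatorname{div}(v\otimes v+U\odot v)+\nabla p+h=\eta,\qquad v(0)=v_0. \tag{1.2}
$$

We work with the uniformly local norms
$$
|v|_q=|v|_{0,q}:=\sup_{s\in\mathbb R}|v|_{L^q(\omega\times(s,s+1))},\qquad |v|_{1,q}:=|v|_q+|\nabla v|_q,
$$
and the spaces
$$
\begin{aligned}
\mathbb L^q&:=\{v\mid |v|_q<\infty\},\\
\mathbb H^q&:=\{v\in\mathbb L^q\mid \operatorname{div}v=0,\ (v\cdot\mathbf n)|_{\partial\Omega}=0,\ \textstyle\int_\omega v_3\,dx'=0\},\\
\mathbb V^q&:=\{v\in\mathbb H^q\mid |v|_{1,q}<\infty,\text{ and }v|_{\partial\Omega}=0\text{ in case (D)}\}.
\end{aligned}
$$
A *solution* of (1.2) means a mild solution that is bounded in $\mathbb H^{12}$ (see Section 2.2). It is unique. For $t>0$ it is locally bounded in $\mathbb V^{12}\subset L^\infty(\Omega)$, so it has no singularities.

### 1.1. Saturating sets and approximate controllability

Call a field in $C^\infty(\overline\Omega)$ *compatible* if it is divergence free, has zero flux, and satisfies the following condition. In case (D), it vanishes on $\partial\Omega$. In case (L), its extension by reflection in the walls (normal component odd, tangential components even) is smooth. Let $\mathcal V$ be the space of compatible fields with bounded support.

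Fix $k_1,k_2>0$ and put $\Gamma:=k_1\mathbb Z+k_2\mathbb Z$. A *trigonometric polynomial* is a finite sum $\sum_{k\in\Gamma}b_k(x')e^{ikx_3}$. We denote by

- $\mathcal U$ the space of real compatible trigonometric polynomials;
- $\mathbb V_\Gamma$ the closure of $\mathcal U$ in $\mathbb V^{12}$;
- $\mathcal Q$ the closure in $\mathbb L^6$ of the trigonometric polynomials with values in real symmetric matrices;
- $\mathcal F:=\operatorname{div}\mathcal Q$, with the quotient norm.

Forces are regarded as functionals on $\mathcal V$, with $\langle\operatorname{div}Q,\varphi\rangle=-\int_\Omega Q:\nabla\varphi$. In particular, gradients are identified with zero. We have $\mathcal U\subset\mathcal F$ (Remark 2.2). Write $B(a):=\operatorname{div}(a\otimes a)$ and $\mathcal B(a,b):=\operatorname{div}(a\odot b)$.

**Definition 1.1.** A finite set $\mathcal C\subset\mathcal U$ is *saturating* if $\mathcal F$ is the only closed convex cone $\mathcal K\subseteq\mathcal F$ that contains $\operatorname{span}\mathcal C$ and has the property
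$$
b\in\mathcal U\ \text{ and }\ \pm b\in\mathcal K\quad\Longrightarrow\quad -B(b)\in\mathcal K. \tag{1.3}
$$

This is a closed version of the notion used by Agrachev and Sarychev [1, 2] on tori and by Shirikyan [19] for the 3D system. Under Lions conditions, saturating sets were found by Rodrigues [18] for 2D rectangles and by Phan and Rodrigues [17] for 3D rectangles. Phan [16] treated the cylinder (L) as a model of a long channel. He assumed that the flow is periodic along the axis, and his controls lie in $\operatorname{span}(\mathcal C\cup\mathcal B(\mathcal C,\mathcal C))$.

More recently, Buffe, Duca and Parada [4] obtained approximate controllability on tori with finitely many localized profiles. Zhao [24] constructed locally saturating profiles in bounded planar domains. Global controllability of bounded no-slip domains by infinite-dimensional localized controls is treated in [14] and the references there. In all these works the fluid occupies a region of finite volume.

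The closest result we know in an unbounded domain is due to Shirikyan [20]. He proved that the viscous Burgers equation on the line is approximately controllable, in local topologies, by a finite-dimensional force with two incommensurate frequencies. We take this choice of frequencies and this form of controllability from his paper. We are not aware of such a result for the Navier–Stokes system.

### 1.2. The main contribution

We remove the periodicity assumption of [16], and we also allow no-slip walls with an arbitrary smooth cross-section. Let $E:=\operatorname{span}\mathcal C$, where $\mathcal C$ is the set listed in Section 3.1. It depends only on $\omega$, the boundary condition, $k_1$ and $k_2$. Its dimension is at most 74 in case (D) and at most 29 in case (L).

A *datum* is a pair $(v_0,h)\in\mathbb H^{12}\times L^\infty((0,T),\mathbb L^{12})$. It is *$R$-bounded* if both norms are at most $R$.

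**Theorem 1.2.** *Consider case (D) or case (L). Let $\nu,T,R,\varepsilon>0$ and $\Phi\in\mathbb R$.*

*(i) For every $\hat v\in\mathbb V_\Gamma$ there is a piecewise constant control $\eta:[0,T]\to E$ such that, for all $R$-bounded data, the solutions of (1.2) exist on $[0,T]$, have a common bound in $\mathbb H^{12}$, and satisfy*
$$|v(T)-\hat v|_{1,12}<\varepsilon.$$

*(ii) Suppose that $k_1/k_2$ is irrational. For every $\hat v\in\mathbb V^{12}$ and $r>0$ there is a piecewise constant control $\eta:[0,T]\to E$ such that, for all $R$-bounded data, the solutions of (1.2) exist on $[0,T]$ and satisfy*
$$|v(T)-\hat v|_{W^{1,12}(\omega\times(-r,r))}<\varepsilon,\qquad |v(T)|_{1,12}\le C_\omega|\hat v|_{1,12}+\varepsilon,$$
*where $C_\omega$ depends only on $\omega$.*

No finite-dimensional control space gives (i) for all $\hat v\in\mathbb V^{12}$, and (ii) fails when $k_1/k_2$ is rational (see Section 5).

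Saturation alone does not prove the theorem. In a bounded domain one joins $v_0$ to $\hat v$ by a path, computes the force that drives this path, and approximates that force. Here saturation yields only quasi-periodic forces, whereas $v_0$ and $h$ are arbitrary. Nor can the distant parts of the cylinder be ignored, since the solution must stay regular there too. These parts carry unrelated data, and all of them receive translates of the same force. So, even for a single datum, we are led to control a whole ball of data at once.

We do this by showing that $E$-valued controls reproduce the final states of Navier–Stokes systems with arbitrarily large viscosity. There are three steps.

1. Saturation makes every force in $\mathcal F$ available.
2. A fast travelling wave is Doppler shifted by the unknown velocity $v$. Its mean stress therefore contains a term $\Lambda(x')v$, and an open-loop force acts as a feedback.
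3. Rapidly oscillating feedbacks of this type multiply the viscosity by a fixed factor greater than one. This step can be repeated.

The mechanism in step 2 is the anisotropic kinetic alpha effect of Frisch, She and Sulem [10]. Step 3 is a form of Taylor dispersion [22], and its repetition over many scales is in the spirit of Armstrong and Vicol [3]. We identify both limits by Tartar's oscillating test functions [21]. Enhanced viscosity was used against blow-up on the torus in [8, 9], where a transport term is added to the vorticity equation. Debussche and Pappalettera [5] derived eddy viscosity from additive noise in a two-scale model.

Section 2 sets up the equations in uniformly local spaces. Section 3 presents the saturating set. Theorem 1.2 is proved in Section 4, and Section 5 contains a corollary and comments on the hypotheses.

## 2. Preliminaries

The pairing $(\cdot,\cdot)$ is the integral over $\Omega$, without complex conjugation. Coefficients, controls and targets are real. Data and solutions may be complex, which will be used in Corollary 5.1. We put $(\nabla v)_{ij}=\partial_jv_i$ and $Dv=\frac12(\nabla v+\nabla v^\top)$. In both cases (D) and (L), integration by parts gives
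$$
(\nabla v,\nabla\varphi)=-(v,\Delta\varphi),\qquad(\nabla v,\nabla\varphi^\top)=0,\qquad v\in\mathbb V^q,\ \varphi\in\mathcal V. \tag{2.1}
$$

### 2.1. The Stokes system in uniformly local spaces

Let $\mathsf b$ be the Bogovskii operator of $\omega$. It is a right inverse of the divergence, bounded from the mean-zero functions in $L^q(\omega)$ into $W^{1,q}_0(\omega)$ for $1<q<\infty$ [11, Chapter III]. For a smooth function $\theta(x_3)$ and a solenoidal field $v$ with zero flux, put
$$
M_\theta v:=\theta v-\theta'\,(\mathsf b v_3,0),
$$
where $\mathsf b$ acts on each cross-section. Correctors of this kind are usual in weighted estimates for channels (cf. [23]). The operator $M_\theta$ preserves the divergence, flux and boundary conditions in the definition of $\mathbb V^q$, and $M_\theta M_{\tilde\theta}=M_{\theta\tilde\theta}$.

The space $\mathcal V$ is dense in $V^q:=\mathbb V^q\cap W^{1,q}(\Omega)$. To see this, first cut off with $M_\theta$. Then use the density theorem for bounded Lipschitz domains [11, Chapter III] in case (D), or reflect and mollify in case (L).

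A *viscosity tensor* is a bounded measurable field $\mathsf A(x)$ of linear maps on $3\times3$ matrices. It is *$\mu$-admissible* if $|\mathsf A-\mu|_{L^\infty}\le\delta_0\mu$, with $\delta_0$ as in the next lemma.

**Lemma 2.1.** *There are $\delta_0\in(0,1)$ and a closed sector $\{|\arg\lambda|\le\phi_0\}\cup\{0\}$, with $\phi_0>\pi/2$, with the following property. Let $\mathsf A$ be $\mu$-admissible, let $\lambda$ lie in the sector, and let $g,F\in\mathbb L^q$ with $q\in\{6,12\}$. Then the problem*
$$
\lambda(v,\varphi)+(\mathsf A\nabla v,\nabla\varphi)=(g,\varphi)+(F,\nabla\varphi),\qquad\varphi\in\mathcal V, \tag{2.2}
$$
*has a unique solution $v\in\mathbb V^q$. With $\ell=(1+|\lambda|)^{1/2}$,*
$$
\ell|v|_q+|\nabla v|_q\le C_\mu(\ell^{-1}|g|_q+|F|_q).
$$

*Proof.* By scaling we may take $\mu=1$. Give $V^q$ and $V^{q'}$ the norm $\ell|v|+|\nabla v|$, computed in the corresponding Lebesgue space. We first check that for $\mathsf A=1$ the left side of (2.2) defines an isomorphism $V^q\to(V^{q'})'$, with bounds independent of $\lambda$.

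In case (D) we use a theorem of Farwig and Ri [7]. For $1<q<\infty$, the Stokes operator $A_q$ in $L^q_\sigma(\Omega)$, with domain $W^{2,q}\cap V^q$, generates a bounded, exponentially decaying analytic semigroup and has a bounded $H^\infty$-calculus. Hence $D(A_q^{1/2})=[L^q_\sigma,D(A_q)]_{1/2}=V^q$, as in [12]. The claim follows because $A_q'=A_{q'}$ and $(\ell+A_q^{1/2})^2(\lambda+A_q)^{-1}$ is uniformly bounded in a sector as above.

In case (L), reflection turns $\Omega$ into $\mathbb T^2\times\mathbb R$, and the elements of $V^q$ have zero mean on each cross-section. Their frequencies are thus bounded away from zero. The claim follows from the Mikhlin theorem, transferred to $\mathbb T^2\times\mathbb R$.

Now let $\theta=\theta_s=\exp(-\sigma\sqrt{1+(x_3-s)^2})$, and substitute $v=M_{1/\theta}w$ and $\varphi=M_\theta\psi$ in (2.2). Since $|\theta'|+|\theta''|\le C\sigma\theta$, the resulting form in $(w,\psi)\in V^q\times V^{q'}$ differs from the one just considered by $O(\sigma+\delta_0)$, uniformly in $\lambda$ and $s$. Fix $\sigma$ and $\delta_0$ small. A Neumann series gives a unique solution with $\theta_sv\in W^{1,q}$, and
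$$
\ell|\theta_sv|_{L^q}+|\theta_s\nabla v|_{L^q}\le C(\ell^{-1}|\theta_sg|_{L^q}+|\theta_sF|_{L^q}).
$$
Any two weights $\theta_s$ are comparable, so $v$ does not depend on $s$. It remains to take the supremum over $s$. ∎

**Remark 2.2.** Take $\lambda=0$ and $\mathsf A=1$. By (2.1), the right side of (2.2) equals $-\operatorname{div}(2Dv)$ as a functional on $\mathcal V$. So every force $g-\operatorname{div}F$ is the divergence of a symmetric stress, which depends on it linearly and boundedly. By uniqueness this construction commutes with axial translations. Hence every real trigonometric polynomial in $\mathbb L^6$ belongs to $\mathcal F$.

Let $S(t)g$ and $K(t)F$ be the inverse Laplace transforms of the solutions of (2.2) with $F=0$ and with $g=0$, respectively. The usual contour integrals give, for $t>0$, $j,l\in\{0,1\}$ and $q\in\{6,12\}$,
$$
|\partial_t^jS(t)g|_{l,q}\le Ct^{-j-l/2}|g|_q,\qquad |\partial_t^jK(t)F|_{l,q}\le Ct^{-j-(l+1)/2}|F|_q. \tag{2.3}
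$$
Since $|v|_{12}\le C|v|_6^{3/4}|v|_{1,6}^{1/4}$, we also have
$$
|\partial_t^jK(t)F|_{12}\le Ct^{-j-5/8}|F|_6. \tag{2.4}
$$
The constants depend on $\mathsf A$ only through $\mu$. Put $JF(t):=\int_0^tK(t-s)F(s)\,ds$. Measurability and integration in time are understood in the weighted spaces of the last proof.

**Lemma 2.3.** *Let $v_0\in\mathbb H^6$ and $F\in L^\infty((0,\tau),\mathbb L^6)$. Then $v=Sv_0+JF$ and its primitive $w(t)=\int_0^tv$ satisfy*
$$
|w(t)|_{1,6}\le C\big(t^{1/2}|v_0|_6+t\sup|F|_6\big), \tag{2.5}
$$
$$
(v(t)-v_0,\varphi)+(\mathsf A\nabla w(t),\nabla\varphi)=\int_0^t(F,\nabla\varphi)\,ds,\qquad\varphi\in\mathcal V. \tag{2.6}
$$
*No other function that is bounded in $\mathbb H^6$, with primitive bounded in $\mathbb V^6$, satisfies (2.6).*

*Proof.* The primitives of $S$ and $K$ are given by the same contour integrals with an extra factor $1/\lambda$. This gives (2.5). Multiplying (2.2) by $e^{\lambda t}/\lambda$ and integrating along the contour gives (2.6).

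For uniqueness, suppose that (2.6) holds with $v_0=0$ and $F=0$. Then $\int_0^\tau e^{\lambda(\tau-t)}w(t)\,dt$ solves (2.2) with $g=-w(\tau)$ and $F=0$. It is therefore bounded as $\lambda\to+\infty$, which forces $w=0$ [15, Chapter 4, Lemma 1.1]. ∎

### 2.2. A class of nonlinear systems

A *system* $\Sigma=(\mathsf A,\Lambda,f)$ is an equation
$$
\partial_tv-\operatorname{div}(\mathsf A\nabla v)+\operatorname{div}(v\otimes v+\Lambda v)+h=f,\qquad v(0)=v_0, \tag{2.7}
$$
understood modulo gradients. Here $\mathsf A$ is $\mu$-admissible for some $\mu$, $\Lambda(t,x)$ is a bounded field of linear maps from vectors to matrices, and $f$ is the divergence of a stress in $L^\infty((0,T),\mathbb L^6)$. Thus (1.2) is the system $(\nu,\Lambda_0,\eta)$, with $\Lambda_0v:=U\odot v$.

By Remark 2.2 we can write $h-f=\operatorname{div}F_0$. A *solution* is a function that is bounded in $\mathbb H^{12}$ and satisfies
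$$
v=Sv_0+J(v\otimes v+\Lambda v+F_0).
$$
By Lemma 2.3, this notion depends only on the weak form of (2.7).

The kernel bound (2.4) with $j=0$ is integrable at $t=0$. The contraction principle and the singular Gronwall inequality therefore give the usual facts. The solution is unique and exists for a time that depends only on bounds for the data and coefficients. It is continuous in $\mathbb H^{12}$ for $t>0$ and continues as long as it is bounded. If it is bounded by $M$ on $[0,T]$, then solutions with nearby initial values also exist on $[0,T]$ and depend on them in a Lipschitz way. The radius and the Lipschitz constant depend only on $M$, $T$ and the system.

**Lemma 2.4.** *Let $\hat v\in\mathcal U$ and $M>0$. There are $\tau_0,C>0$ such that, if $|v_0-\hat v|_{12}\le M$ and $\sup|h-\eta|_{12}\le M$, the solution of (1.2) exists on $[0,\tau_0]$ and satisfies*
$$
|v(t)-\hat v|_{12}+t^{1/2}|v(t)-\hat v|_{1,12}\le C(|v_0-\hat v|_{12}+t),\qquad 0<t\le\tau_0.
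$$

*Proof.* With $y=v-\hat v$ and $u=U+\hat v+y$, we solve
$$
y(t)=S(t)y(0)-\int_0^tS(t-s)\big(\langle u\cdot\nabla\rangle u+h-\eta-\nu\Delta\hat v\big)\,ds
$$
in the norm $\|y\|=\sup_{t\le\tau}(|y|_{12}+t^{1/2}|y|_{1,12})$. We have $|y(t)|_{L^\infty}\le Ct^{-1/8}\|y\|$. So by (2.3) the right side has norm at most
$$
C\big(|y(0)|_{12}+\tau+\tau^{1/2}\|y\|+\tau^{3/8}\|y\|^2\big),
$$
and differences obey the corresponding bound. For small $\tau$ there is a fixed point with $\|y\|\le C(|y(0)|_{12}+\tau)$. By Lemma 2.3, $\hat v+y$ is the solution of (1.2). ∎

### 2.3. Solenoidal waves

Let $\xi$ be a unit vector and $N\neq0$. Let $Y\perp\xi$ be a smooth complex field that vanishes for $x'$ outside a compact subset of $\omega$. We put
$$
[Y]_{N\xi}:=\frac1{iN}\operatorname{curl}\big((Y\times\xi)e^{iN\xi\cdot x}\big)=\Big(Y+\frac1{iN}\operatorname{curl}(Y\times\xi)\Big)e^{iN\xi\cdot x}. \tag{2.8}
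$$
This field is compatible.

## 3. A saturating set in the infinite cylinder

### 3.1. A system of fields

For $k\ne0$ and $G=(G_1,G_2)\in C^\infty(\overline\omega,\mathbb C^2)$, define the divergence-free field
$$
W^k(G):=(ikG_1,\ ikG_2,\ -\partial_1G_1-\partial_2G_2)\,e^{ikx_3}.
$$
We choose functions $\zeta_i$ on $\omega$, some planar fields called *seeds*, and some mean-zero functions called *shear profiles*.

*Case (L).* Let $\zeta_i=\cos(\pi x_i/L_i)$ for $i=1,2$. The seeds are $\sin(\pi x_l/L_l)e_l$ for $l=1,2$. The shear profiles are
$$\zeta_1,\quad\zeta_2,\quad\zeta_1\zeta_2,\quad2\zeta_1^2-1,\quad2\zeta_2^2-1.$$

*Case (D).* Translate $\omega$ so that it meets the line $x_1=0$. Let $(\zeta_1,\zeta_2,\zeta_3)=(\rho x_1,\rho x_2,\rho)$. Let $g_\pm=\rho^2e^{-1/|x_1|}$ where $\pm x_1>0$, and $g_\pm=0$ elsewhere. The seeds are $g_\pm e_l$ for $l=1,2$. The shear profiles form a basis of the mean-zero functions in $\operatorname{span}\{\zeta_i,\zeta_i\zeta_j,g_+,g_-\}$. There are at most 10 of them.

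The set $\mathcal C\subset\mathcal U$ consists of the fields $\phi e_3$, with $\phi$ a shear profile, and of the real and imaginary parts of
$$
W^k(G),\quad W^k(\zeta_iG),\qquad G\text{ a seed},\quad k\in\{k_1,k_2\}.
$$
It has at most $10+64$ elements in case (D) and at most $5+24$ in case (L). In case (L) all of them are bounded eigenfunctions of the Stokes operator, of the types $Y$ and $Z$ in [16].

**Theorem 3.1.** *The set $\mathcal C$ is saturating.*

*Proof.* Let $\mathcal K$ be a cone as in Definition 1.1, and let $\mathcal M$ be the complexification of the closed subspace $\mathcal K\cap(-\mathcal K)$. Put $O=\omega$ in case (L) and $O=\omega\setminus\{x_1=0\}$ in case (D). For $k\neq0$ let
$$
\mathcal W_k:=\{W^k(G)\mid G\in C_c^\infty(O,\mathbb C^2)\}.
$$
These are all the solenoidal fields $b(x')e^{ikx_3}$ with $b\in C_c^\infty(O)$. We use three lemmas.

**Lemma 3.2.** *$\mathcal W_k\subset\mathcal M$ for $k\in\{\pm k_1,\pm k_2\}$.*

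**Lemma 3.3.** *$\operatorname{div}Q\in\mathcal M$ for every symmetric $Q\in L^6(\omega)$.*

**Lemma 3.4.** *Let $k,l\in\Gamma\setminus\{0\}$ and $\mathcal W_k\cup\mathcal W_l\subset\mathcal M$. Then $\operatorname{div}(Qe^{i(k+l)x_3})\in\mathcal M$ for every symmetric $Q\in L^6(\omega)$.*

Every compatible field $w$ satisfies
$$
\operatorname{div}(e_3\odot w)=\partial_3w. \tag{3.1}
$$
So in Lemma 3.4 we also get $\mathcal W_{k+l}\subset\mathcal M$ when $k+l\neq0$. Hence the numbers $k\in\Gamma\setminus\{0\}$ with $\mathcal W_k\subset\mathcal M$, together with $0$, form a group. By Lemma 3.2 this group is $\Gamma$.

Apply Lemma 3.4 to the pairs $(2k,-k)$, and use Lemma 3.3 for $k=0$. It follows that $\mathcal M$ contains $\operatorname{div}(Qe^{ikx_3})$ for all $k\in\Gamma$ and all symmetric $Q\in L^6(\omega)$. Therefore $\mathcal K=\mathcal F$. ∎

### 3.2. Proofs of Lemmas 3.2–3.4

We use the following rule, which also underlies [17]:
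$$
a,b\in\mathcal U\cap\mathcal M\ \text{ and }\ B(a)\in\mathcal K\quad\Longrightarrow\quad\mathcal B(a,b)\in\mathcal M. \tag{3.2}
$$
Indeed, $s^2B(a)-B(sa\pm s^{-1}b)$ lies in $\mathcal K$ by (1.3), and it tends to $\mp\mathcal B(a,b)$ as $s\to\infty$.

The first proof combines a multiplication identity with polynomial approximation. Zhao [24] uses the same strategy with a different identity. The other two proofs produce stresses from waves, modulo the pressure, as in convex integration [6] (see also [14]).

*Proof of Lemma 3.2.* By conjugation we may take $k\in\{k_1,k_2\}$. Fix a seed $G$. Let $w=W^k(P(\zeta)G)$, with $P$ a polynomial, and let $\phi$ be one of the functions $\zeta_i$, $\zeta_i\zeta_j$. We claim that
$$
w\in\mathcal M\quad\Longrightarrow\quad\operatorname{div}(e_3\odot\phi w)\in\mathcal M. \tag{3.3}
$$
If $\tilde\phi$ is a combination of shear profiles, then $B(\tilde\phi e_3)=0$. So (3.2) gives $\operatorname{div}(e_3\odot\tilde\phi w)\in\mathcal M$. In case (L), $\phi$ differs from such a $\tilde\phi$ by a constant, which is covered by (3.1). In case (D) with $G=g_\pm e_l$, it differs from such a $\tilde\phi$ by a multiple of $g_\mp$, and $g_\mp w=0$. This proves (3.3).

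Since $W^k$ is a first-order differential operator, every $G'$ satisfies
$$
W^k(\zeta_i\zeta_jG')=\zeta_iW^k(\zeta_jG')+\zeta_jW^k(\zeta_iG')-\zeta_i\zeta_jW^k(G').
$$
Apply $\operatorname{div}(e_3\odot\,\cdot\,)$ to both sides. By (3.1) the left side becomes $ikW^k(\zeta_i\zeta_jG')$. By (3.3) and induction on the degree, $W^k(P(\zeta)G)\in\mathcal M$ for every polynomial $P$. The degrees $0$ and $1$ are supplied by $\mathcal C$.

The map $\zeta$ embeds $\omega$ smoothly, and $\zeta(\omega)\cap\zeta(\partial\omega)=\emptyset$. Thus every $\beta\in C_c^\infty(\omega)$ is a smooth function of $\zeta$ on $\overline\omega$. It is therefore a $C^1(\overline\omega)$ limit of polynomials in $\zeta$, and $W^k(\beta G)\in\mathcal M$. Finally, the fields $\beta G$, with $G$ a seed, span a space containing $C_c^\infty(O,\mathbb C^2)$. ∎

*Proof of Lemma 3.3.* Let $\beta\in C_c^\infty(O)$ be real and let $d\in\mathbb R^3$ be a unit vector. Choose a unit vector $\xi$ orthogonal to $d$ and $e_3$. Put $w_{k,N}:=[\beta de^{ikx_3}]_{N\xi}\in\mathcal W_k$. By (2.8),
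$$
w_{k,N}\odot w_{l,-N}\longrightarrow2\beta^2\,d\otimes d\;e^{i(k+l)x_3}\quad\text{uniformly, as }N\to\infty. \tag{3.4}
$$
For any $w\in\mathcal W_k$,
$$
\tfrac12\operatorname{div}(w\odot\bar w)=B(\operatorname{Re}w)+B(\operatorname{Im}w). \tag{3.5}
$$
Take $w=w_{k_1,N}$, so that $\bar w=w_{-k_1,-N}$. By Lemma 3.2, (1.3), (3.4) and (3.5), we get $-\operatorname{div}(\beta^2d\otimes d)\in\mathcal K$.

As $d$ runs through an orthonormal basis, these three elements add up to $-\nabla\beta^2$, which is zero in $\mathcal F$. Hence each of them lies in $\mathcal M$. Every real function in $C_c^\infty(O)$ is a difference of two squares of such functions. So the tensors $\beta^2d\otimes d$ span a dense set of symmetric tensors in $L^6(\omega)$. ∎

*Proof of Lemma 3.4.* For $w\in\mathcal W_k$, the tensor $w\odot\bar w$ does not depend on $x_3$. By (3.5), Lemma 3.3 and (1.3), both $B(\operatorname{Re}w)$ and $B(\operatorname{Im}w)$ lie in $\mathcal K$. Then (3.2) gives $\mathcal B(w,w')\in\mathcal M$ for all $w'\in\mathcal W_l$. We conclude by (3.4) and the density just noted. ∎

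## 4. Approximate controllability

### 4.1. Reproducible systems and the proof of Theorem 1.2

The next definition is related to the saturate of a family of semigroups in [13]. Here the approximation is uniform on bounded sets of data, which need not be compact.

**Definition 4.1.** Let $I$ be a compact time interval. A bounded set $\mathfrak D$ of data is *regular* for a system $\Sigma$ if the corresponding solutions exist on $I$ and have a common bound in $\mathbb H^{12}$.

The system $\Sigma$ is *reproducible* on $I$ if, for every such $\mathfrak D$ and every $\varepsilon>0$, there is a piecewise constant $\eta:I\to E$ with two properties. The set $\mathfrak D$ is regular for $(\nu,\Lambda_0,\eta)$, and for each datum in $\mathfrak D$ the final states of the two systems differ by at most $\varepsilon$ in $\mathbb H^{12}$.

We write $\Sigma_n\to\Sigma$ if every $\mathfrak D$ that is regular for $\Sigma$ is regular for $\Sigma_n$ when $n$ is large, and the final states converge in $\mathbb H^{12}$ uniformly on $\mathfrak D$. We will use three properties.

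**(a)** If the $\Sigma_n$ are reproducible and $\Sigma_n\to\Sigma$, then $\Sigma$ is reproducible.

**(b)** A system that is reproducible on two adjacent intervals is reproducible on their union. To see this, apply the definition on the second interval to a small neighbourhood of the intermediate states. This neighbourhood is regular by the stability statement in Section 2.2.

**(c)** Let $a(t)$ be a continuous, piecewise $C^1$ curve in a finite-dimensional subspace of $\mathcal U$ that vanishes at both ends of $I$. Then $v$ solves $(\nu,\Lambda+a\odot\,,f)$ if and only if $v+a$ solves
$$
\big(\nu,\ \Lambda,\ f+\partial_ta-\nu\Delta a+\operatorname{div}(a\otimes a+\Lambda a)\big).
$$
So one of these systems is reproducible if and only if the other is.

Write $v_d=v\cdot d$ and $\partial_d=d\cdot\nabla$. Let $\mathcal L$ be the linear span of the maps
$$
v\mapsto\gamma\,v_d\,m\otimes m\qquad\text{and}\qquad v\mapsto\gamma\,v_d\,\mathrm{Id},
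$$
where $\gamma\in C_c^\infty(\omega)$ and $d\perp m$ are unit vectors. Completing $d$ to an orthonormal basis shows that $\mathcal L$ also contains $v\mapsto\gamma\,v_d\,d\otimes d$. Call a viscosity tensor $\mathsf A$ *attainable* if $(\mathsf A,\Lambda,f)$ is reproducible on every interval, for all $\Lambda\in\Lambda_0+\mathcal L$ and all $f\in\mathcal F$.

The theorem rests on three lemmas, which are proved in Section 4.3.

**Lemma 4.2.** *The system $(\nu,\Lambda_0,f)$ is reproducible for every piecewise continuous $f:I\to\mathcal F$.*

**Lemma 4.3.** *The same holds for $(\nu,\Lambda,f)$ with any $\Lambda\in\Lambda_0+\mathcal L$. In particular, $\nu$ is attainable.*

**Lemma 4.4.** *There is $c>0$ such that $(1+c)\mu$ is attainable whenever the number $\mu>0$ is.*

*Proof of Theorem 1.2.* (i) By density we may assume $\hat v\in\mathcal U$. By Lemma 2.4 there is $\tau\in(0,T)$ with the following property: if $|v(T-\tau)-\hat v|_{12}\le\tau$ and $\eta=0$ on $[T-\tau,T]$, then the solution stays bounded up to time $T$ and $|v(T)-\hat v|_{1,12}<\varepsilon$. Put $T'=T-\tau$.

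By Lemmas 4.3 and 4.4, the system $(\mu,\Lambda_0,-\mu\Delta\hat v)$ is reproducible on $[0,T']$ for arbitrarily large $\mu$. Let $S_1,K_1$ be the operators for $\mathsf A=1$, and write $h=\operatorname{div}F_h$. This system reads
$$
v(t)-\hat v=S_1(\mu t)(v_0-\hat v)+\int_0^tK_1(\mu(t-s))(v\otimes v+\Lambda_0v+F_h)\,ds.
$$
By (2.4), the integral operator has norm at most $C\mu^{-5/8}T^{3/8}$ from $L^\infty(\mathbb L^6)$ to $L^\infty(\mathbb L^{12})$. For large $\mu$, the contraction principle shows that the $R$-bounded data form a regular set, with a bound independent of $\mu$. Using (2.3) with $l=1$, we obtain
$$
|v(T')-\hat v|_{12}\le C\big((\mu T')^{-1/2}+\mu^{-5/8}\big),
$$
with $C$ independent of $\mu$ and of the datum. Choose $\mu$ so that the right side is at most $\tau/2$, and reproduce the system with accuracy $\tau/2$.

(ii) Cut off $\hat v$ with $M_\theta$, where $\theta$ has compact support, equals $1$ on $[-r,r]$, and is bounded in $C^2$ independently of $r$. By density there is a real $\varphi\in\mathcal V$ that is $\varepsilon/2$-close to $\hat v$ in $W^{1,12}(\omega\times(-r,r))$ and satisfies $|\varphi|_{1,12}\le C_\omega|\hat v|_{1,12}+\varepsilon/2$. Let its support lie in $\{|x_3|<r'\}$, with $r'>r$.

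Put $s_j=2\pi j/k_1$ and $z_j=e^{ik_2s_j}$. Since $k_1/k_2$ is irrational, $z_j\ne1$ for $j\neq0$. Choose a smooth $\phi:\mathbb S^1\to[0,1]$ with $\phi(1)=1$. If its support is small enough, the points $s_j$ with $\phi(z_j)\ne0$ are more than $2r'+1$ apart. Then
$$
\tilde v:=\sum_{j\in\mathbb Z}\phi(z_j)\,\varphi(\cdot-s_je_3)
$$
coincides with $\varphi$ for $|x_3|<r'$, and $|\tilde v|_{1,12}\le|\varphi|_{1,12}$.

Expand $\phi$ in its absolutely convergent Fourier series. The fields $\sum_jz_j^l\varphi(\cdot-s_je_3)$ are bounded in $C^1$, uniformly in $l\in\mathbb Z$. Each of them is $e^{ilk_2x_3}$ times a smooth $2\pi/k_1$-periodic field, and so is a $C^1$ limit of compatible trigonometric polynomials. Hence $\tilde v\in\mathbb V_\Gamma$. It remains to apply (i) to $\tilde v$ with a sufficiently small error. ∎

### 4.2. Two auxiliary lemmas

From now on $I=[0,T]$, and $n\to\infty$ along a sequence of real numbers $n\ge1$. We need bounds that are uniform for large, rapidly oscillating drifts of the form
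$$
a_n=\vartheta_n(t)\operatorname{Re}\big(\alpha_n(x)e^{int}\big),\qquad\vartheta_n=\min\{1,nt,n(T-t)\},\qquad|\alpha_n|_{L^\infty}\le C_0n^{1/4}. \tag{4.1}
$$

**Lemma 4.5.** *Let $\mathsf A$ be $\mu$-admissible, let $a_n$ satisfy (4.1), and let $\tau\le T$. The solution on $[0,\tau]$ of*
$$v=Sv_0+J(a_n\odot v+F)$$
*has the form $v=Sv_0+JG+\varrho$, where*
$$
\sup|G|_6+n^{1/8}\sup|\varrho|_{12}\le C\big(|v_0|_6+\sup|F|_6\big).
$$
*The constant depends only on $\omega,\mu,T,C_0$.*

*Proof.* Put $\mathcal Tz=J(a_n\odot z)$, and let $\sigma_6=1/2$ and $\sigma_{12}=5/8$. We first show that, for $z=Sv_0+JG$ and $q\in\{6,12\}$,
$$
|\mathcal Tz(t)|_q\le Cn^{\sigma_q-3/4}\Big(|v_0|_6+\int_0^t(t-r)^{-1/2}|G(r)|_6\,dr\Big). \tag{4.2}
$$
For $r<s<t$, let
$$\Psi(s)=K(t-s)\big(\alpha_n\odot K(s-r)G(r)\big),\qquad\delta(s)=\min\{t-s,s-r\}.$$
By (2.3) and (2.4), and because $\sigma_q\ge1/2$,
$$
|\partial_s^j\Psi(s)|_q\le Cn^{1/4}(t-r)^{-1/2}\,\delta(s)^{-j-\sigma_q}|G(r)|_6,\qquad j=0,1.
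$$
Split $\int_r^t\vartheta_ne^{ins}\Psi\,ds$ into two parts. Where $\delta<1/n$, we use the bound with $j=0$. Where $\delta\ge1/n$, we have $\vartheta_n=1$ and integrate by parts once. Each part is at most
$$Cn^{1/4}n^{\sigma_q-1}(t-r)^{-1/2}|G(r)|_6.$$
The term with $\bar\alpha_ne^{-ins}$ is treated in the same way. So is the contribution of $S(s)v_0$, with $r=0$ and without the factor $(t-r)^{-1/2}$. Integrating in $r$ proves (4.2).

Now consider the Volterra equation
$$
G=F+a_n\odot\mathcal T(Sv_0+JG).
$$
By (4.1) and (4.2) with $q=6$, the powers of $n$ cancel in its last term. Successive approximation gives a solution with $\sup|G|_6\le C(|v_0|_6+\sup|F|_6)$.

The function $z=Sv_0+JG$ satisfies $z=Sv_0+JF+\mathcal T^2z$. Hence $v=z+\mathcal Tz$ satisfies $v=Sv_0+JF+\mathcal Tv$, and by uniqueness it is the solution. The bound on $\varrho=\mathcal Tz$ is (4.2) with $q=12$. ∎

The second lemma reduces the convergence $\Sigma_n\to\Sigma$ to a local computation. A *test function* on $(0,\tau)$ is a finite sum of products $\phi(t)\varphi(x)$ with $\phi\in C_c^\infty(0,\tau)$ and $\varphi\in\mathcal V$. Let $v$ solve some system, with external force $h$. Its *residual* in $\Sigma=(\mathsf A,\Lambda,f)$ is
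$$
\mathcal R_\Sigma(v,\psi):=\int_0^\tau\Big(-(v,\partial_t\psi)+(\mathsf A\nabla v,\nabla\psi)-(v\otimes v+\Lambda v,\nabla\psi)+\langle h-f,\psi\rangle\Big)dt.
$$
The second term stands for $-(\mathsf A\nabla w,\nabla\partial_t\psi)$, where $w$ is the primitive of $v$. The residual vanishes when $v$ solves $\Sigma$.

We say that $\Sigma_n$ is *consistent* with $\Sigma$ if the following holds along every subsequence. Let $v_n$ be solutions of $\Sigma_n$ on some $[0,\tau]$, uniformly bounded in $\mathbb H^{12}$ and with uniformly bounded data. Let $s_n\in\mathbb R$ be such that $v_n(t,x+s_ne_3)$ converges in $L^{12}_{\rm loc}([0,\tau]\times\overline\Omega)$. Then for every real test function $\varphi$,
$$
\mathcal R_\Sigma(v_n,\varphi_n)\to0,\qquad\text{where }\varphi_n(t,x):=\varphi(t,x-s_ne_3). \tag{4.3}
$$

**Lemma 4.6.** *Let $\Sigma=(\mathsf A,\Lambda,f)$, with $\mathsf A$ and $\Lambda$ independent of $x_3$. Let $\Sigma_n=(\mathsf A_n,\Lambda_n+a_n\odot\,,f_n)$. Assume that*

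- *the $\mathsf A_n$ are $\mu$-admissible with one $\mu$, and the $\Lambda_n$ and the stresses of $f_n$ are uniformly bounded;*
- *either $a_n=0$, or $a_n$ satisfies (4.1) and $\mathsf A_n=\mathsf A=\nu$;*
- *$\Sigma_n$ is consistent with $\Sigma$.*

*Then $\Sigma_n\to\Sigma$.*

*Proof.* Let $\mathfrak D$ be regular for $\Sigma$, and let $M$ bound its data and the corresponding solutions. Take any sequence of data $(v_{0,n},h_n)\in\mathfrak D$. Let $v_n$ and $\bar v_n$ be the solutions of $\Sigma_n$ and $\Sigma$ with these data.

**Step 1: a stopping time.** By Lemma 4.5, the linear problem with tensor $\mathsf A_n$ and drift $a_n$ satisfies
$$
\sup_{[0,\tau]}|v|_{12}\le C_1|v_0|_{12}+C_1(\tau^{3/8}+n^{-1/8})\sup_{[0,\tau]}|F|_6,
$$
with $C_1\ge1$ independent of $n$ and $\tau$. By contraction there is $t_*>0$ such that, for large $n$, $v_n$ exists on $[0,t_*]$ and is bounded there by $C_1M+1$.

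Let $t_n\ge t_*$ be the first time at which $|v_n|_{12}=C_1M+2$, or $t_n=T$ if there is none. It suffices to prove that
$$
|v_n(t_n)-\bar v_n(t_n)|_{12}\to0. \tag{4.4}
$$
Indeed, (4.4) forces $t_n=T$ for large $n$, and the sequence of data was arbitrary.

Suppose that (4.4) fails. Along a subsequence, $t_n\to\tau\ge t_*$, and the $L^{12}$ norm of the difference on some $\omega\times(s_n,s_n+1)$ stays away from zero.

**Step 2: compactness.** By Lemma 4.5, on $[0,t_n]$ we have $v_n=z_n+o(1)$ in $\mathbb L^{12}$. Here $z_n=S_nv_{0,n}+J_nG_n$, the operators $S_n,J_n$ belong to $\mathsf A_n$, and $G_n$ is uniformly bounded in $\mathbb L^6$. Extend $G_n$ by zero to $[0,T]$.

In $J_nG_n$, the part with $t-s<\delta$ is $O(\delta^{3/8})$ in $\mathbb L^{12}$. By (2.3), the rest of $z_n$ is uniformly bounded and Lipschitz from $[\delta,T]$ into $\mathbb V^6$, which embeds compactly in $L^{12}_{\rm loc}(\overline\Omega)$. The same reasoning applies to $\bar v_n$. So, along a subsequence,
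$$
z_n(\cdot+s_ne_3)\to z,\qquad\bar v_n(\cdot+s_ne_3)\to\bar z\qquad\text{in }C((0,T],L^{12}_{\rm loc}(\overline\Omega)).
$$
The difference $y=z-\bar z$ is bounded in $\mathbb H^{12}$, and $y(\tau)\neq0$. By (2.5) its primitive is bounded in $\mathbb V^6$. Since $z_n$ and $\bar v_n$ have the same initial value, (2.5) and (2.6) give $(y(t),\varphi)=O(t^{1/2})$ for each $\varphi\in\mathcal V$.

**Step 3: the limit equation.** Subtract $\mathcal R_\Sigma(\bar v_n,\varphi_n)=0$ from (4.3), on any $[0,\tau']$ with $\tau'<\tau$. The terms with $h_n$ and $f$ cancel. The viscous term passes to the limit by (2.5) if $a_n=0$, and by (2.1) otherwise. In view of its behaviour at $t=0$, the function $y$ satisfies (2.6) on $(0,\tau)$ with zero initial value and
$$F=z\otimes z-\bar z\otimes\bar z+\Lambda y.$$
By Lemma 2.3, $y=JF$. Since $|F|_6\le C|y|_{12}$, the Gronwall inequality gives $y=0$ on $(0,\tau)$. By continuity $y(\tau)=0$, a contradiction. ∎

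When checking (4.3), we call a term *oscillatory* if it has the form $\operatorname{Re}(Z_ne^{i\Theta_n})$. Here $\Theta_n$ is a linear function of $(t,x)$ whose gradient tends to infinity, and $Z_n$ is bounded in $C^1$ and supported in $\operatorname{supp}\varphi_n$. The integral of an oscillatory term against $v_n$, against $v_n\otimes v_n$, or against a fixed $Q\in\mathcal Q$ tends to zero. This follows from the Riemann–Lebesgue lemma, because the translates of these three functions by $s_ne_3$ are precompact in $L^1_{\rm loc}$.

### 4.3. Proofs of Lemmas 4.2–4.4

#### 4.3.1. Proof of Lemma 4.2

This is the convexification argument of [2, 19], made uniform in the data. Suppose that $f_n,f:I\to\mathcal F$ are piecewise continuous and uniformly bounded, and that $\sup_t|\int_0^t(f_n-f)|_{\mathcal F}\to0$. Then
$$
(\nu,\Lambda_0,f_n)\to(\nu,\Lambda_0,f) \tag{4.5}
$$
by Lemma 4.6, because the residual in (4.3) equals $\int\langle f_n-f,\varphi_n\rangle\,dt$.

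Let $\mathcal P$ be the set of $f\in\mathcal F$ for which $(\nu,\Lambda_0,f)$ is reproducible on every interval. By (b), piecewise constant $\mathcal P$-valued forces give reproducible systems. By (a) and (4.5), so do piecewise continuous ones, and $\mathcal P$ is closed. Fast switching between two values shows in the same way that $\mathcal P$ is convex. Thus
$$\mathcal K:=\{f\in\mathcal F\mid sf\in\mathcal P\text{ for all }s\ge0\}$$
is a closed convex cone containing $E$.

Let $b\in\mathcal U$ with $\pm b\in\mathcal K$, and put $b_n=\sqrt2\sin(nt)\,b$ with $nT\in\pi\mathbb N$. The system $(\nu,\Lambda_0,\partial_tb_n)$ is reproducible. By (c), so is
$$
\big(\nu,\ \Lambda_0+b_n\odot\,,\ \nu\Delta b_n-\operatorname{div}(b_n\otimes b_n+\Lambda_0b_n)\big).
$$
Its coefficients are uniformly bounded. They differ from those of $(\nu,\Lambda_0,-B(b))$ by fixed terms multiplied by $\sin nt$ or $\cos2nt$, so (4.3) holds. Lemma 4.6, with $a_n=0$, gives $-B(b)\in\mathcal P$. The same is true for all multiples of $b$, so $\mathcal K$ satisfies (1.3). By Theorem 3.1, $\mathcal P=\mathcal F$. ∎

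#### 4.3.2. Proof of Lemma 4.3

Terms $\gamma v_d\,\mathrm{Id}$ do not change the weak form, and every $\gamma\in C_c^\infty(\omega)$ is a difference of squares. Starting from Lemma 4.2, it therefore suffices to prove the following induction step. Suppose that the assertion holds for some $\Lambda\in\Lambda_0+\mathcal L$. Then it holds for $\Lambda+\Lambda'$, where
$$
\Lambda'v=-\frac{\varsigma\beta^2}{2\nu}\,v_d\,m\otimes m,\qquad\varsigma=\pm1,\quad\beta\in C_c^\infty(\omega),\quad d\perp m.
$$

**Step 1: the wave.** Let $N\to\infty$ with $Nd_3\in\Gamma$. Put $n=\nu N^2$, $\Theta=Nd\cdot x+\varsigma nt$, and
$$
a_n=\vartheta_n\sqrt N\operatorname{Re}\big(e^{i\varsigma nt}[\beta m]_{Nd}\big)=\vartheta_n\sqrt N\,\beta m\cos\Theta+O(N^{-1/2}).
$$
This drift satisfies (4.1). By (c) and the induction hypothesis, $\Sigma_n=(\nu,\Lambda+a_n\odot\,,f)$ is reproducible. By Lemma 4.6 and (a), it remains to show that $\Sigma_n$ is consistent with $(\nu,\Lambda+\Lambda',f)$.

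Let $v_n,\varphi_n$ be as in (4.3), and let $\mathcal R^0(\psi)$ be the residual of $v_n$ in $(\nu,\Lambda,f)$. The equation for $v_n$ says that
$$
\mathcal R^0(\psi)=\int\big(v_n,2(D\psi)a_n\big)\,dt\quad\text{for every test function }\psi. \tag{4.6}
$$
For large $n$ we have $\vartheta_n=1$ on the support of $\varphi_n$.

**Step 2: the corrector.** Let $P_d$ be the orthogonal projection onto $d^\perp$. Define the test function
$$
\psi_n=\operatorname{Re}\big(e^{i\varsigma nt}[Y_n]_{Nd}\big),\qquad Y_n=\frac{2N^{-3/2}\beta}{\nu(1-i\varsigma)}\,P_d(D\varphi_n)m.
$$
Then $|\psi_n|+|\nabla\psi_n|=O(N^{-1/2})$. Since $(-\partial_t-\nu\Delta)e^{i\Theta}=\nu N^2(1-i\varsigma)e^{i\Theta}$,
$$
-\partial_t\psi_n-\nu\Delta\psi_n=2\sqrt N\,\beta\,P_d(D\varphi_n)m\cos\Theta+O(N^{-1/2}).
$$
For a smooth scalar $g$ we have $\sqrt N\,g\,d\cos\Theta=\nabla(N^{-1/2}g\sin\Theta)+O(N^{-1/2})$. So the right side equals $2(D\varphi_n)a_n$, up to $O(N^{-1/2})$ and the gradient of a compactly supported function. As $v_n$ is solenoidal, (2.1) and (4.6) give
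$$
\mathcal R^0(\psi_n)=\int\big(v_n,2(D\varphi_n)a_n\big)\,dt+o(1)=\mathcal R^0(\varphi_n)+o(1). \tag{4.7}
$$

**Step 3: the mean stress.** We have $2D\psi_n=\operatorname{Re}(iN\,d\odot Y_n\,e^{i\Theta})+O(N^{-3/2})$. Moreover $(d\odot Y_n)m=(Y_n\cdot m)d$ and $2i/(1-i\varsigma)=i-\varsigma$. Therefore
$$
2(D\psi_n)a_n=-\frac{\beta^2}{\nu}\big(\varsigma\cos^2\Theta+\sin\Theta\cos\Theta\big)\big(m\cdot(D\varphi_n)m\big)\,d+O(N^{-1}).
$$
Up to an oscillatory term, the trigonometric factor can be replaced by its mean $\varsigma/2$. By (4.6) with $\psi=\psi_n$, and by (4.7),
$$
\mathcal R^0(\varphi_n)=\int(\Lambda'v_n,\nabla\varphi_n)\,dt+o(1).
$$
This is (4.3) for $(\nu,\Lambda+\Lambda',f)$. ∎

#### 4.3.3. Proof of Lemma 4.4

For a unit vector $d$, define $\mathsf P_dX:=(d\cdot Xd)\,d\otimes d$. Let $d_1,\dots,d_6$ be unit vectors along the six axes through the vertices of a regular icosahedron. Their fourth moments agree with those of the sphere, so
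$$
\sum_{i=1}^6\mathsf P_{d_i}X:X'=\tfrac25\big(X:X'+X^\top:X'+\operatorname{tr}X\operatorname{tr}X'\big).
$$
Fix $\kappa>0$ with $6\kappa+2\sqrt\kappa\le\delta_0$, and put $\mathsf A_j=\mu+\kappa\mu\sum_{i\le j}\mathsf P_{d_i}$. By (2.1), $\mathsf A_6$ gives the same weak form as the number $(1+2\kappa/5)\mu$. So the lemma holds with $c=2\kappa/5$ once we prove the following: if $\mathsf A=\mathsf A_{j-1}$ is attainable and $d=d_j$, then $\mathsf A+\kappa\mu\mathsf P_d$ is attainable.

**Step 1: an oscillating feedback.** Choose a unit vector $\xi$ orthogonal to $d$ and $e_3$. The map $m\mapsto P_\xi\,\mathsf A(m\otimes\xi)\xi$ is symmetric on $\xi^\perp$, with spectrum in $[\mu,2\mu]$. Let $m\in\xi^\perp$ be the preimage of $d$. Then $m\cdot d\ge1/(2\mu)$.

For $\chi\in C_c^\infty(\omega)$ with $0\le\chi\le1$, put
$$
\gamma=\Big(\frac{2\kappa\mu}{m\cdot d}\Big)^{1/2}\chi,\qquad\Theta=n\,\xi\cdot x,\qquad\Lambda^nv=n\gamma\cos\Theta\;v_d\,d\otimes d.
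$$
Then $|\gamma|\le2\sqrt\kappa\,\mu$. Since $\xi\perp e_3$, we have $\Lambda^n\in\mathcal L$. Thus $\Sigma_n=(\mathsf A,\Lambda+\Lambda^n,f)$ is reproducible for all $\Lambda\in\Lambda_0+\mathcal L$ and $f\in\mathcal F$.

The coefficients $\Lambda^n$ are unbounded, but $n\cos\Theta=\partial_\xi\sin\Theta$ and $\partial_d\Theta=0$. Two integrations by parts give, for $v\in\mathbb V^6$ and $\varphi\in\mathcal V$,
$$
(\Lambda^nv,\nabla\varphi)=\int_\Omega\sin\Theta\,\big(\partial_d(\gamma v_d)\,\partial_\xi\varphi_d-\partial_\xi(\gamma v_d)\,\partial_d\varphi_d\big)\,dx.
$$
The terms containing derivatives of $v$ change the viscosity tensor by at most $2\sqrt\kappa\,\mu$. The other terms have bounded coefficients. Hence $\Sigma_n$ has the same weak form as a system with a $\mu$-admissible tensor and uniformly bounded coefficients. So Lemma 4.6 applies, with $a_n=0$, once consistency is known.

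**Step 2: the limit $n\to\infty$.** Let $v_n,\varphi_n$ be as in (4.3), and let $\mathcal R^0$ be the residual of $v_n$ in $(\mathsf A,\Lambda,f)$. Then
$$
\mathcal R^0(\psi)=\int(\Lambda^nv_n,\nabla\psi)\,dt=\iint n\gamma\cos\Theta\;(v_n)_d\,\partial_d\psi_d\,dx\,dt \tag{4.8}
$$
for every test function $\psi$. Put $g_n=\gamma\,\partial_d(\varphi_n)_d$ and $\psi_n=n^{-1}\operatorname{Re}[g_nm]_{n\xi}$. Then $\psi_n$ and $\partial_t\psi_n$ are $O(n^{-1})$, and $\nabla\psi_n$ is oscillatory. Up to an oscillatory term,
$$-\operatorname{div}(\mathsf A\nabla\psi_n)=ng_n\cos\Theta\;\mathsf A(m\otimes\xi)\xi.$$
By the choice of $m$, the vector $\mathsf A(m\otimes\xi)\xi$ is $d$ plus a multiple of $\xi$. The part along $\xi$ contributes a multiple of $\nabla(g_n\sin\Theta)$ and another oscillatory term. Since $\mathsf A$ is symmetric and $v_n$ is solenoidal, we find
$$
\mathcal R^0(\psi_n)=\iint ng_n\cos\Theta\;(v_n)_d\,dx\,dt+o(1)=\mathcal R^0(\varphi_n)+o(1).
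$$

On the other hand, $\partial_d(\psi_n)_d=n^{-1}(m\cdot d)\,\partial_dg_n\cos\Theta+O(n^{-2})$. So (4.8) with $\psi=\psi_n$ gives
$$
\mathcal R^0(\psi_n)=\frac{m\cdot d}2\iint\gamma\,(v_n)_d\,\partial_dg_n+o(1)=\kappa\mu\iint\chi\,(v_n)_d\,\partial_d\big(\chi\,\partial_d(\varphi_n)_d\big)+o(1).
$$
Integrating by parts and comparing the two expressions, we obtain
$$
\mathcal R^0(\varphi_n)+\int\big(\kappa\mu\chi^2\mathsf P_d\nabla v_n+\Lambda_\chi v_n,\nabla\varphi_n\big)\,dt\to0,
$$
where $\Lambda_\chi v:=\kappa\mu\,\chi\,(\partial_d\chi)\,v_d\,d\otimes d$. By Lemma 4.6,
$$\Sigma_n\to(\mathsf A+\kappa\mu\chi^2\mathsf P_d,\ \Lambda-\Lambda_\chi,\ f).$$
Since $\Lambda_\chi\in\mathcal L$ and $\Lambda$ was arbitrary, $\mathsf A+\kappa\mu\chi^2\mathsf P_d$ is attainable.

**Step 3: removal of the cutoff.** Take cutoffs $\chi_n\to1$ pointwise in $\omega$. Let $v_n$ be bounded solutions of $(\mathsf A+\kappa\mu\chi_n^2\mathsf P_d,\Lambda,f)$ with bounded data. Their residuals in $(\mathsf A+\kappa\mu\mathsf P_d,\Lambda,f)$ equal
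$$
-\kappa\mu\int\big((1-\chi_n^2)\mathsf P_d\nabla w_n,\nabla\partial_t\varphi_n\big)\,dt,
$$
where $w_n$ is the primitive of $v_n$. By (2.5) and the Hölder inequality, this tends to zero. By Lemma 4.6 and (a), $\mathsf A+\kappa\mu\mathsf P_d$ is attainable. ∎

## 5. Final remarks

Repeating the control of Theorem 1.2 gives a statement for all positive times.

**Corollary 5.1.** *Consider case (D) or case (L). Let $\nu,T,R,\lambda>0$ and $\Phi\in\mathbb R$. There are a $T$-periodic, piecewise constant control $\eta:[0,\infty)\to E$ and a constant $C$ with the following property. If $\sup_{t>0}|h(t)|_{12}\le R$, then all solutions of (1.2) with $|v_0|_{12}\le R$ are global, and any two of them satisfy*
$$
|v(t)-\tilde v(t)|_{12}\le Ce^{-\lambda t}|v_0-\tilde v_0|_{12},\qquad t\ge0.
$$

*Proof.* Theorem 1.2(i) was proved for complex data. Apply it with radius $2R$, target $0$ and $\varepsilon=Re^{-\lambda T}$, and extend the control periodically.

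On each period, the map from the initial to the final state is holomorphic on the open ball of radius $2R$. This follows from the implicit function theorem, since the linearized equation is an invertible Volterra equation. The map is bounded by $\varepsilon<R$, so it sends the ball of radius $R$ into itself. By the Cauchy estimate, its Lipschitz constant on that ball is at most $e^{-\lambda T}$. Within a period we use the Lipschitz dependence from Section 2.2. ∎

The restriction to a bounded part of the cylinder in Theorem 1.2(ii) cannot be dropped, whatever finite-dimensional control space is used. For a fixed datum, (2.4) shows that the final state in $\mathbb H^{12}$ depends continuously on the control in the $L^3(0,T)$ norm. So the reachable set is separable. But $\mathbb V^{12}$ is not separable in the norm of $\mathbb H^{12}$, as one sees by summing arbitrary subfamilies of disjoint translates of one element of $\mathcal V$.

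The irrationality assumption is also needed. If $k_1/k_2$ is rational and $v_0=h=0$, every reachable state has the same axial period, and (ii) fails for large $r$.

The space $E$ does not depend on $\nu$, $\Phi$, $R$ or $T$, but the control does. The proof gives no estimate of its size. In case (D) the elements of $\mathcal C$ are not chosen among the Stokes eigenfunctions, and in neither case have we tried to minimize their number.
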